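# Testing Dependency of Unlabeled Databases by Adaptive Probing

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many entries of two $n\times d$ databases must be read to decide whether they are independent, or dependent through a hidden matching of their rows. The question was raised by Paslev and Huleihel, whose tests read all the data. We prove a lower bound for general distributions, valid for every adaptive test and every $d$, and complement it with a two-round test. For a fixed distribution with finite $\chi^2$-information and $d\ge C\log n$, the number of probes needed is $\sqrt n(\log n)^{\theta+o(1)}$, where $\theta\in[1/2,1)$ is a hypercontractivity exponent. Non-adaptive tests need order $\sqrt n\log n$ probes. Unlike the known detection thresholds, $\theta$ is not determined by the spectrum of the likelihood kernel. For Gaussian databases with fixed correlation $\rho$, our bounds match up to a constant, at
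$$\sqrt n\,(\log n)^{\frac1{1+\rho}}(\log\log n)^{\frac{\rho}{2+2\rho}}.$$
They also match for a range of sparse Bernoulli databases, where adaptivity saves a power of $n$.

## 1 Introduction

In record linkage and de-anonymization, one holds two tables that may describe the same people, with the identifiers removed. Before linking the rows, one would like to know whether the tables are related at all. If each entry must be bought, measured or requested from a server, the cost of finding out is the number of entries read.

The *recovery* of the hidden matching was studied in [CMK18, DCK19], and the *detection* of Gaussian correlation in [KN22, EH23]. Paslev and Huleihel [PH23] treated detection for general distributions, with lower bounds in terms of the eigenvalues of the likelihood kernel. Jiao, Wu and Xu [JWX25], building on [BH05], sharpened these bounds and settled the Gaussian and Bernoulli thresholds. Unknown linear dependence is treated in [GWX26].

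The outlook of [PH23] asks for tests that adaptively probe only part of the data. In the Gaussian case, the sum test of [KN22, PH23] can be restricted to about $\rho^{-2}$ columns, but it still reads order $n/\rho^2$ entries. Conversely, the birthday bound shows that order $\sqrt n$ rows must be touched. The bound of [JWX25] for unequal sample sizes gives more when rows are short. When rows are long, however, order $\sqrt n$ complete rows suffice, so counting rows cannot give a better bound.

In this paper we determine how far the number of entries can be reduced. For long enough rows the answers are as follows, up to constant factors.

| Distribution | Adaptive | Non-adaptive |
|---|---|---|
| Fixed, finite $\chi^2$-information | $\sqrt n(\log n)^{\theta+o(1)}$ | $\sqrt n\log n$ |
| Gaussian, fixed $\rho\in(0,1)$ | $\sqrt n(\log n)^{\frac1{1+\rho}}(\log\log n)^{\frac\rho{2+2\rho}}$ | $\sqrt n\log n$ |
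| Gaussian, $n^{-1/61}\le\rho\le1/\log\log n$ | $\sqrt n\log n/\rho^2$ | $\sqrt n\log n/\rho^2$ |
| Bernoulli$(n^{-\alpha})$, $0<\alpha<1/30$, fixed $\rho$ | $n^{(1+\alpha)/2}$ | $n^{1/2+\alpha}$ |

The main contribution is the adaptive lower bound. A test may use everything it has seen in both databases to choose its next row and column. We show that it does no better than a test that screens each row on its own, at unit cost, and reads only the survivors in depth.

We briefly mention other related work. Adaptive probing was studied for planted cliques in [RS19], and correlation detection from sampled subgraphs in [HY26]. Our access model is essentially the huge object model of [GR22], in which [AFL23] found logarithmic costs and adaptivity gaps for support testing. The screening step in our test is borrowed from distinguished points in collision search [vOW99] and from bucketing codes and locality-sensitive filters [Dub10, Chr16]. Hypercontractivity is known to limit such filters [Chr16, AK19]. Those bounds assume that the algorithm has a filter or list structure, whereas ours assume nothing about the algorithm.

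**Notation.** We write $[n]=\{1,\dots,n\}$ and $(z)_+=\max\{z,0\}$. Logarithms are natural, $\pi^r$ is the $r$-fold product of a measure $\pi$, and $f\asymp g$ means $f=\Theta(g)$. All limits are as $n\to\infty$.

## 2 Setup and Learning Problem

**Setup.** Let $P$ be a known distribution on $\mathcal X\times\mathcal Y$, with marginals $\mu,\nu$ and density $\mathcal L=dP/d(\mu\times\nu)$. We take a version of $\mathcal L$ that integrates to one in each argument everywhere. For vectors of equal length, let $L(x,y)=\prod_\ell\mathcal L(x_\ell,y_\ell)$. The databases $\mathsf X,\mathsf Y$ have rows $X_i\in\mathcal X^d$ and $Y_i\in\mathcal Y^d$, $i\in[n]$, and the hypotheses are
$$\mathcal H_0:\ (X_i,Y_i)\overset{\rm i.i.d.}\sim\mu^d\times\nu^d,\qquad
\mathcal H_1:\ (X_i,Y_{\sigma_i})\overset{\rm i.i.d.}\sim P^d\ \text{ for some permutation }\sigma.$$

**Learning problem.** A $q$-probe test $\phi$ reads at most $q$ entries and outputs $0$ or $1$. It may be randomized, and each position may depend on the earlier answers. It is *non-adaptive* if the positions do not depend on the data. Its risk is
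$$\mathsf R(\phi)=\mathbb P_{\mathcal H_0}[\phi=1]+\max_\sigma\mathbb P_{\mathcal H_1|\sigma}[\phi=0].$$
Let $\mathsf R_q^\star$ be the infimum over $q$-probe tests. We allow $P$, $d$ and $q$ to depend on $n$.

**Definition 1.** *Weak detection* is possible if $\limsup\mathsf R_q^\star<1$, and *strong detection* if $\mathsf R_q^\star\to0$. A sequence $q^\star$ is a *probing threshold* if weak detection is possible exactly when $q=\Omega(q^\star)$, and strong detection exactly when $q=\omega(q^\star)$. The threshold $q^\star_{\rm na}$ is defined likewise for non-adaptive tests.

## 3 Main Results

We begin with the lower bounds, which involve two quantities. The first measures how deeply a row must be read before its partner can be recognized. Define the nonnegative *weights*
$$w_X(x)=\log\int\mathcal L(x,y)^2\,\nu(dy),\qquad w_Y(y)=\log\int\mathcal L(x,y)^2\,\mu(dx),$$
and set
$$J=\max\{\mathbb E_\mu w_X,\ \mathbb E_\nu w_Y\},\qquad k=\left\lceil\frac{\log n}{J}\right\rceil.$$
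We assume $0<J<\infty$. Let $I=\mathbb E_P\log\mathcal L$ and $\chi^2=\mathbb E_P\mathcal L-1$. Jensen's inequality gives
$$I\le J\le\log(1+\chi^2).\tag{1}$$

The second quantity measures how well separate screening can keep matched rows together. A *filter pair* of width $r$ consists of measurable functions $f:\mathcal X^r\to[0,1]$ and $g:\mathcal Y^r\to[0,1]$. Taking the supremum over filter pairs of all widths, let
$$\Gamma(a,b)=\sup\{\mathbb E_{P^r}[f(X)g(Y)]:\ \mathbb Ef\le a,\ \mathbb Eg\le b\},\qquad\Gamma(a)=\Gamma(a,a).$$
This function is nondecreasing in each argument, and $ab\le\Gamma(a,b)\le\min\{a,b\}$.

**Theorem 1 (Adaptive lower bound).** *Suppose that $k\le n^{1/30}$, and let*
$$q_0=\sqrt{n/\Gamma(1/k)}.$$
*For every sequence $d$, the following hold.*

1. *If $q=o(q_0)$, then $\mathsf R_q^\star\to1$.*
2. *If $q=O(q_0)$, then $\liminf\mathsf R_q^\star>0$.*

Note that $\sqrt{nk}\le q_0\le k\sqrt n$. Without adaptivity, the upper end of this range is a lower bound.

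**Theorem 2 (Non-adaptive lower bound).** *Suppose that $k\le n^{1/30}$ and $1+\chi^2\le n^{1/30}$. For non-adaptive tests, both conclusions of Theorem 1 hold with $q_0=k\sqrt n$.*

To bound $\Gamma$, consider the pairs $(u,v)\in[0,1]^2$ such that
$$\mathbb E_P[f(X)g(Y)]\le\|f\|_{L^{1/u}(\mu)}\|g\|_{L^{1/v}(\nu)}\quad\text{for all }f,g\ge0,\tag{2}$$
where $1/0=\infty$. They form the hypercontractivity region of $P$ [AG76]. Define
$$\theta=\sup\left\{\tfrac{u+v}2:\ (u,v)\text{ satisfies (2)}\right\}.$$
Applying (2) one coordinate at a time extends it to $P^r$. A filter satisfies $\|f\|_{1/u}\le(\mathbb Ef)^u$, so
$$\Gamma(a)\le a^{2\theta},\qquad\text{and hence}\qquad \sqrt{n/\Gamma(1/k)}\ge\sqrt n\,k^\theta.\tag{3}$$

**Example 1 (Gaussian databases).** Let $P$ be standard bivariate normal with correlation $\rho\in[n^{-1/61},1)$. Here $\log(1+\chi^2)=2I=-\log(1-\rho^2)$. By (1), $k\le n^{1/30}$ for large $n$.

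Borell's theorem [Bor85], in its form for two $[0,1]$-valued functions [MN15], states that indicators of parallel half-spaces maximize $\mathbb E[f(X)g(Y)]$ for given means. Therefore
$$\Gamma(a)=P(X>t,\ Y>t),\qquad\text{where }P(X>t)=a.\tag{4}$$
Fix $\rho$ and let $t\to\infty$. The substitution $(x,y)=(t+x'/t,\,t+y'/t)$ gives $\Gamma(a)\asymp t^{-2}e^{-t^2/(1+\rho)}$, while $a\asymp t^{-1}e^{-t^2/2}$. Thus $\Gamma(a)\asymp a^{2/(1+\rho)}(\log\frac1a)^{-\rho/(1+\rho)}$, and
$$q_0\asymp\sqrt n\,(\log n)^{\frac1{1+\rho}}(\log\log n)^{\frac\rho{2+2\rho}}.\tag{5}$$

If instead $\rho\le1/\log\log n$, then $k\asymp\rho^{-2}\log n$ and $k^\rho=O(1)$. Gaussian hypercontractivity is (2) with $u=v=1/(1+\rho)$ [O'D14]. Hence $\Gamma(1/k)\asymp k^{-2}$, and
$$q_0\asymp\sqrt n\log n/\rho^2.\tag{6}$$

The non-adaptive bound $k\sqrt n$ holds over the whole range of $\rho$. Indeed, if $1+\chi^2>n^{1/30}$, then $k\le60$ and Theorem 1 supplies it.

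**Example 2 (Bernoulli databases).** Let $P$ have Bernoulli$(p)$ marginals and fixed correlation $\rho\in(0,1)$. Then
$$\mathcal L(x,y)=1+\rho\,\psi(x)\psi(y),\qquad\psi(x)=\frac{x-p}{\sqrt{p(1-p)}}.$$
For every $p$, the kernel has eigenvalues $1$ and $\rho$. Also $\chi^2=\rho^2$ and $w_X=w_Y=\log(1+\rho^2\psi^2)$.

Take $p=n^{-\alpha}$ with fixed $0<\alpha<1/30$. Then $J\sim p\log(1/p)$ and $k\asymp1/p$. Theorems 1 and 2 give the lower bounds $\sqrt{n/p}$ and $\sqrt n/p$, respectively.

We now turn to the upper bounds. Fix a filter pair of width $r$ with both means at most $a\in(0,1]$, and put $\gamma=\mathbb E_{P^r}[fg]$. Fix an integer $\kappa\le d-r$ such that
$$P^\kappa\big(L(X,Y)\ge n^3\big)\ge\tfrac12.\tag{7}$$
For $m\le n$, the *filter test* has two rounds.

1. Choose $m$ rows of each database uniformly at random and read their first $r$ entries. Keep each row independently, with probability given by $f$ or $g$. If more than $2am$ rows of either database are kept, output $0$.
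2. Read the next $\kappa$ entries of each kept row. Output $1$ exactly when some pair of kept rows, one from each database, has $L\ge n^3$ on these entries.

The choice $r=0$ and $f=g=a=1$ gives a non-adaptive test.

**Theorem 3 (Filter test).** *The filter test makes at most $4m(r+a\kappa)$ probes, and its risk is at most*
$$\frac1n+\frac2{am}+\exp\left(-\frac{\gamma m^2}{2n}\right).$$
*In particular, suppose $\gamma n\to\infty$ and let $q_1=(r+a\kappa)\sqrt{n/\gamma}$. Weak detection is possible if $q=\Omega(q_1)$, and strong detection if $q=\omega(q_1)$.*

For a fixed distribution, this attains the exponent in (3). Let $\lambda$ be the maximal correlation of $P$, that is, the supremum of the correlation between a function of $X$ and a function of $Y$.

**Theorem 4 (Fixed distributions).** *Fix $P$ with $0<\chi^2<\infty$, and let $d\ge5\log n/I$.*

1. *Weak detection is impossible with $o(\sqrt n(\log n)^\theta)$ probes.*
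2. *For every $\varepsilon>0$, strong detection is possible with $\sqrt n(\log n)^{\theta+\varepsilon}$ probes in two rounds.*
3. *The non-adaptive threshold is $q^\star_{\rm na}\asymp\sqrt n\log n$.*

*Moreover, $\frac12\le\theta\le\frac1{1+\lambda}<1$, so adaptivity always helps.*

**Example 3 (Gaussian databases).** In Example 1, a Gaussian integral gives
$$\mathbb E_P\mathcal L^{-1/2}=\frac{(1-\rho^2)^{1/4}}{(1-\rho^2/4)^{1/2}}\le(1-\rho^2)^{1/8}\le e^{-J/8}.$$
For $\kappa=16k$, Markov's inequality yields $P^\kappa(L<n^3)\le n^{3/2}e^{-2kJ}\le n^{-1/2}$, so (7) holds. Use the width-one filters in (4) with $a=1/k$, and separately the non-adaptive test. For $d\ge17k$ and all $\rho\in[n^{-1/61},1)$, we obtain
$$q^\star\asymp\sqrt{n/\Gamma(1/k)},\qquad q^\star_{\rm na}\asymp k\sqrt n.$$
In particular, (5) and (6) are probing thresholds.

**Example 4 (Bernoulli databases).** In Example 2, we have $\mathcal L(1,1)\ge\rho/p$, $\mathcal L(0,0)\ge1$ and $\mathcal L(0,1)=\mathcal L(1,0)=1-\rho$. Let $p=n^{-\alpha}$ and $\kappa=\lceil C/p\rceil$, with $C=C(\alpha,\rho)$ large. With probability at least $1/2$, a sample from $P^\kappa$ has at least $4/\alpha$ coordinates equal to $(1,1)$ and at most $20(C+1)$ disagreements. On this event $L=\Omega(n^4)$, so (7) holds.

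The filters $f(x)=x$ and $g(y)=y$ have $a=p$ and $\gamma\ge\rho p$. Hence, for $d>\kappa$,
$$q^\star\asymp n^{(1+\alpha)/2},\qquad q^\star_{\rm na}\asymp n^{1/2+\alpha}.$$

Now let $p$ be fixed. At $p=1/2$, the Bonami–Beckner inequality is (2) with $u=v=1/(1+\rho)$ [O'D14], so $\theta=1/(1+\rho)$. On the other hand, $\rho p\le\Gamma(p)\le p^{2\theta}$ shows that $\theta\to1/2$ as $p\to0$. The eigenvalues are the same for all $p$, so they do not determine the cost of probing.

**Remark 1.** In the settings of Theorem 4 and Examples 3 and 4, our lower bounds also apply to re-identifying a single user. Suppose that, for uniform $\sigma$, an algorithm outputs a matched pair with probability bounded away from zero. Checking that pair on $\kappa$ fresh columns achieves weak detection with $2\kappa=o(\sqrt n)$ further probes.

## 4 Proofs of Lower Bounds

It suffices to bound the average risk, with $\sigma$ uniform. We may then assume that the test is deterministic and never repeats a probe.

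Under both hypotheses, the law of the data is invariant under permuting the rows of either database, and under permuting the columns of both together. We may therefore rename rows and columns in the order in which they are first touched. The test then stays within the first $q$ rows of each database and the first $q$ columns. Since $q=O(k\sqrt n)=o(n)$, we assume $d\le n$.

Throughout this section, $n$ is large and $k\le n^{1/30}$. The definition of $k$ gives
$$J\le2\log n/k\qquad\text{if }k\ge2.\tag{8}$$

We first bound the effect of a single matched pair, and then add the pairs one at a time.

### 4.1 A formula for the likelihood ratio

Let $n^{0.49}\le m\le n$, and let $\mathbb Q$ be the null law of two $m\times d$ databases. Let $\mathbb Q'$ be the same law, except that one uniformly chosen pair $(X_i,Y_j)$ is drawn from $P^d$. In Sections 4.1 and 4.2, expectations are under $\mathbb Q$ and implicit constants are absolute.

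Fix a deterministic probing procedure, and let $\mathcal T$ be its transcript of positions and answers. Let $S_i$ and $T_j$ be the sets of columns probed in $X_i$ and $Y_j$. Each position is a function of the earlier answers. Hence, given $\mathcal T$, the unprobed entries are independent and keep their original laws. The likelihood ratio of the transcript is therefore
$$Z=\mathbb E\Big[\frac1{m^2}\sum_{i,j}L(X_i,Y_j)\,\Big|\,\mathcal T\Big]=\frac1{m^2}\sum_{i,j}L_{ij},\qquad L_{ij}=\prod_{\ell\in S_i\cap T_j}\mathcal L(X_{i\ell},Y_{j\ell}).$$

Call a row *heavy* if more than $k$ of its entries are probed, or if the weights of its probed entries sum to more than $0.01\log n$. Let $A$ and $B$ be the sets of heavy rows of $\mathsf X$ and $\mathsf Y$.

### 4.2 Auxiliary lemmata

For a probability space $(\Omega,\pi)$, points $z=(z_1,\dots,z_m)$ and a real function $h$, put
$$\Delta_z(h)=\sup_{u\in\mathbb R}\Big|\frac1m\big|\{j:h(z_j)\le u\}\big|-\pi(h\le u)\Big|.$$
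For i.i.d. points from $\pi$ and fixed $h$, the Dvoretzky–Kiefer–Wolfowitz inequality [Mas90] states that $\mathbb P(\Delta_z(h)>u)\le2e^{-2mu^2}$. A union bound and integration give, for a fixed list of $\Lambda$ functions,
$$\mathbb E\max_h\Delta_z(h)\le\sqrt{\log(2e\Lambda)/(2m)}.\tag{9}$$

The first lemma replaces an arbitrary set of sample points by a filter.

**Lemma 1.** *For $h:\Omega\to[0,\tau]$ and $b\in[0,1]$, there is a function $g:\Omega\to[0,1]$, depending only on $(\pi,h,b)$, with $\int g\,d\pi=b$ and the following property. For all $z$ and all $D\subseteq[m]$ of size $bm$,*
$$\frac1m\sum_{j\in D}h(z_j)\ge\int gh\,d\pi-\tau\Delta_z(h).$$

*Proof.* Let $t=\min\{u\in[0,\tau]:\pi(h\le u)\ge b\}$. Set $g=1$ on $\{h<t\}$ and $g=0$ on $\{h>t\}$. On $\{h=t\}$, let $g$ be the least constant in $[0,1]$ that makes its mean $b$. Then
$$\int gh\,d\pi=bt-\int(t-h)_+\,d\pi,\qquad\frac1m\sum_{j\in D}h(z_j)\ge bt-\frac1m\sum_{j=1}^m(t-h(z_j))_+.$$
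Since $(t-h)_+=\int_0^t\mathbf 1\{h\le u\}\,du$, the right-hand sides differ by at most $\tau\Delta_z(h)$. ∎

The next lemma is the core of the argument. It builds a filter pair from the transcript of an arbitrary procedure. We use Maurey's sampling idea, as in cut-norm sampling [AFKK03], so that the filters depend on only a few rows.

**Lemma 2.** *Let $D\subseteq[m]$ be determined by $\mathcal T$, and put $a=|A|/m$ and $b=|D|/m$. There is a function $\xi\ge0$ of $\mathcal T$, with $\mathbb E\xi=O(n^{-0.07})$, such that*
$$\frac1{m^2}\sum_{i\notin A}\sum_{j\in D}L_{ij}\ge b-\Gamma(a,b)-\xi.$$
*The same holds with the roles of the two databases exchanged.*

*Proof.* Put $\beta=n^{0.01}$, $\tau=n^{0.08}$ and $s=\lceil n^{0.15}\rceil$. Define functions on $\mathcal Y^d$ by
$$K_i(y)=\mathbf 1\{i\notin A\}\prod_{\ell\in S_i}\mathcal L(X_{i\ell},y_\ell),\qquad F=\frac1m\sum_{i=1}^mK_i.$$
For $i\notin A$, we have $L_{ij}=\mathbb E[K_i(Y_j)\mid\mathcal T]$ and
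$$\int K_i^2\,d\nu^d=\exp\Big(\sum_{\ell\in S_i}w_X(X_{i\ell})\Big)\le\beta.\tag{10}$$

*Sampling.* Draw $i_1,\dots,i_s$ independently and uniformly from $[m]$, independently of the data. Let
$$\widehat F=\frac1s\sum_{c=1}^s\min\{K_{i_c},\tau\}.$$
Given the data, $\widehat F$ has mean $F_\tau=\frac1m\sum_i\min\{K_i,\tau\}\le F$. With norms taken under $\nu^d$, (10) gives $\mathbb E\|\widehat F-F_\tau\|_2^2\le\beta/s$ and $\|F-F_\tau\|_1\le\beta/\tau$. Thus
$$\mathbb E\|\widehat F-F\|_1\le2n^{-0.07}.\tag{11}$$

*The filter on $\mathcal Y^d$.* Let $g$ be given by Lemma 1 for $(\nu^d,\widehat F,b)$. Then
$$\begin{aligned}
\frac1{m^2}\sum_{i\notin A}\sum_{j\in D}L_{ij}
&=\mathbb E\Big[\frac1m\sum_{j\in D}F(Y_j)\,\Big|\,\mathcal T\Big]
\ge\mathbb E\Big[\frac1m\sum_{j\in D}\widehat F(Y_j)\,\Big|\,\mathcal T\Big]\\
&\ge\mathbb E\Big[\int gF\,d\nu^d-\|\widehat F-F\|_1-\tau\Delta_{\mathsf Y}(\widehat F)\,\Big|\,\mathcal T\Big].
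\end{aligned}\tag{12}$$

*The filter on $\mathcal X^d$.* Let $h(x)=\int L(x,y)g(y)\,\nu^d(dy)$. This function takes values in $[0,1]$ and has mean $b$. The function $g$ is determined by $\mathcal G=(\mathcal T,i_1,\dots,i_s)$, and $\mathbb E[L(X_i,y)\mid\mathcal G]=K_i(y)$ for $i\notin A$. By Fubini's theorem,
$$\int gF\,d\nu^d=\mathbb E\Big[\frac1m\sum_{i\notin A}h(X_i)\,\Big|\,\mathcal G\Big].\tag{13}$$
Apply Lemma 1 to $(\mu^d,h,1-a)$, and write the resulting function as $1-f$. Then $(f,g)$ is a filter pair with means $(a,b)$, so $\int fh\,d\mu^d=\int f(x)g(y)\,dP^d\le\Gamma(a,b)$. Hence
$$\frac1m\sum_{i\notin A}h(X_i)\ge\int(1-f)h\,d\mu^d-\Delta_{\mathsf X}(h)\ge b-\Gamma(a,b)-\Delta_{\mathsf X}(h).\tag{14}$$
Together, (12)–(14) give the claimed inequality with
$$\xi=\mathbb E\big[\|\widehat F-F\|_1+\tau\Delta_{\mathsf Y}(\widehat F)+\Delta_{\mathsf X}(h)\,\big|\,\mathcal T\big].$$

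*The error term.* Condition on the indices $i_1,\dots,i_s$ and on the complete rows $X_{i_1},\dots,X_{i_s}$, but not on the transcript. All other rows remain independent with their original laws.

To specify $(\widehat F,h)$, it now suffices to give $b$ and, for each $c$, either the fact that $i_c$ is heavy or the set $S_{i_c}$ of at most $k$ columns. So $(\widehat F,h)$ belongs to a fixed list of size
$$\Lambda\le(m+1)\big((d+1)^k+1\big)^s,\qquad\log\Lambda=O(sk\log n).$$
Apply (9) to the rows of $\mathsf Y$, and to the rows of $\mathsf X$ that were not sampled. Omitting at most $s$ rows changes $\Delta_{\mathsf X}$ by at most $s/m$. Therefore
$$\mathbb E\Delta_{\mathsf Y}(\widehat F)+\mathbb E\Delta_{\mathsf X}(h)=O\Big(\sqrt{\frac{sk\log n}m}+\frac sm\Big)=O(n^{-0.15}),$$
because $0.15+\frac1{30}-0.49<-0.3$. With (11), this gives $\mathbb E\xi=O(n^{-0.07})$. ∎

**Lemma 3.** *We have $Z\ge1-\Gamma(|A|/m,|B|/m)-\xi$, where $\xi\ge0$ and $\mathbb E\xi=O(n^{-0.07})$.*

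*Proof.* Put $a=|A|/m$ and $b=|B|/m$. Apply Lemma 2 with $D=B$, and then with the databases exchanged and $D=[m]$. Since $\Gamma(1,b)=b$,
$$\frac1{m^2}\sum_{i\notin A}\sum_{j\in B}L_{ij}\ge b-\Gamma(a,b)-\xi_1,\qquad\frac1{m^2}\sum_{i=1}^m\sum_{j\notin B}L_{ij}\ge1-b-\xi_2.$$
Add these inequalities. The remaining terms of $Z$ are nonnegative. ∎

The non-adaptive counterpart follows from a variance computation.

**Lemma 4.** *Suppose that the procedure is non-adaptive and makes at most $q$ probes, and that $1+\chi^2\le n^{1/30}$. Then $Z\ge1-103q^2/(km)^2-\xi$, where $\xi\ge0$ and $\mathbb E\xi=O(n^{-0.07})$.*

*Proof.* Put $\tau=n^{0.35}$ and $s_{ij}=|S_i\cap T_j|$. We claim that
$$\mathbb E(L_{ij}-\tau)_+\le2n^{-0.07}+103\,s_{ij}^2/k^2.\tag{15}$$
Since $\mathbb EL_{ij}=1$, we may assume $s_{ij}\le k$. Write $w_\ell=w_X(X_{i\ell})$ for $\ell\in S_i\cap T_j$, and let $W=\sum_\ell w_\ell$. Given $X_i$, the variable $L_{ij}$ has mean $1$ and second moment $e^W$. Thus
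$$\mathbb E(L_{ij}-\tau)_+\le\mathbb E\min\{1,e^W/\tau\}\le n^{-0.07}+\mathbb Q(W>0.28\log n).$$
If $W>0.28\log n$, one of two events occurs.

- Some $w_\ell$ exceeds $0.14\log n$. Since $\mathbb Ee^{w_\ell}=1+\chi^2$, this has probability at most $k(1+\chi^2)n^{-0.14}\le n^{-0.07}$.
- We have $\sum_{\ell\ne\ell'}w_\ell w_{\ell'}\ge W(W-\max_\ell w_\ell)\ge0.0392\log^2n$. The sum has mean at most $s_{ij}(s_{ij}-1)J^2$. By Markov's inequality and (8), this has probability at most $103\,s_{ij}^2/k^2$.

This proves (15).

Let $\bar Z=m^{-2}\sum_{i,j}\min\{L_{ij},\tau\}\le Z$. Since $\sum_{i,j}s_{ij}^2\le\sum_{i,j}|S_i||T_j|\le q^2$,
$$\mathbb E\bar Z\ge1-2n^{-0.07}-103q^2/(km)^2.$$
Each summand has variance at most $\tau$, and two summands are independent unless they share a row. Hence $\operatorname{Var}\bar Z\le2\tau/m\le2n^{-0.14}$. Take $\xi=|\bar Z-\mathbb E\bar Z|+2n^{-0.07}$. ∎

### 4.3 Proof of Theorem 1

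Choose an integer $M$ with $\max\{804q,\,2n^{0.49}\}\le M\le n$. The test sees only the first $M$ rows of each database. Let $\mathbb Q_t$ be the law of these rows when a uniformly random matching of size $t$ is planted among them, all other rows being independent. Under $\mathcal H_0$ their law is $\mathbb Q_0$. Under $\mathcal H_1$ it is the mixture $\mathbb E\,\mathbb Q_N$, where $N=|\{i\le M:\sigma_i\le M\}|$ has mean $M^2/n$.

Let $H$ be the total number of heavy rows. Under $\mathbb Q_0$, the probed entries have expected total weight at most $qJ$. For $k\ge2$, (8) gives
$$\mathbb E_{\mathbb Q_0}H\le\frac qk+\frac{qJ}{0.01\log n}\le\frac{201q}k.$$
For $k=1$ the final bound holds because $H\le q$. Define the event
$$E=\{\phi=0\}\cap\{H\le M/(4k)\}.$$
Markov's inequality yields
$$\mathbb Q_0(\phi=1)+\mathbb Q_0(E)\ge1-804q/M.\tag{16}$$

Put $\delta=\Gamma(1/(2k))$, so that $\delta\le\min\{1/2,\,n/q_0^2\}$. We claim that, with $\eta=Cn^{-0.07}$ for an absolute constant $C\ge1$,
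$$\mathbb Q_{t+1}(E)\ge(1-\delta)\,\mathbb Q_t(E)-\eta\qquad\text{for }t\le M/2.\tag{17}$$
A uniform matching of size $t+1$ arises by adding a uniform pair of unmatched rows to a uniform matching of size $t$. Condition on the latter matching and on the contents of its $2t$ rows. The test becomes a deterministic procedure on the remaining $m=M-t\ge M/2$ rows of each database, and $E$ is determined by its transcript. These rows have law $\mathbb Q$ under $\mathbb Q_t$, and law $\mathbb Q'$ under $\mathbb Q_{t+1}$.

On $E$ we have $|A|,|B|\le m/(2k)$. Lemma 3 therefore gives
$$\mathbb Q'(E)=\mathbb E_{\mathbb Q}[Z\mathbf 1_E]\ge(1-\delta)\,\mathbb Q(E)-\eta.$$
Averaging over the conditioning proves (17).

Iterating (17), we get $\mathbb Q_t(E)\ge(1-\delta)^t\mathbb Q_0(E)-t\eta$ for $t\le M/2$. For larger $t$ this holds trivially, since $t\eta\ge1$. By Jensen's inequality and $1-\delta\ge e^{-2\delta}$,
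$$\mathbb P_{\mathcal H_1}(\phi=0)\ge\mathbb E\,\mathbb Q_N(E)\ge e^{-2M^2/q_0^2}\,\mathbb Q_0(E)-\eta M^2/n.$$
Combining this with (16),
$$\mathsf R(\phi)\ge e^{-2M^2/q_0^2}\Big(1-\frac{804q}M\Big)-\frac{\eta M^2}n.\tag{18}$$

Recall that $\sqrt n\le q_0\le k\sqrt n$. Whenever $M=O(q_0)$, the last term in (18) is $O(n^{1/15-0.07})=o(1)$.

If $q=o(q_0)$, take $M=\lceil\max\{\sqrt{qq_0},\,2n^{0.49}\}\rceil$. Then $q=o(M)$ and $M=o(q_0)$, so the bound tends to $1$. If $q=O(q_0)$, take $M=\lceil1608\max\{q,q_0\}\rceil$. The bound is then $\frac12e^{-O(1)}-o(1)$ or larger. ∎

### 4.4 Proof of Theorem 2

Repeat the preceding proof with $q_0=k\sqrt n$, $E=\{\phi=0\}$ and $\delta=1/(2k^2)$. Inequality (16) is immediate, and again $\delta\le\min\{1/2,\,n/q_0^2\}$. After the conditioning, the procedure is still non-adaptive, and $m\ge402q$. Thus $103q^2/(km)^2\le\delta$, and Lemma 4 gives (17). The rest is unchanged. ∎

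## 5 Proofs of Upper Bounds

### 5.1 Proof of Theorem 3

The two rounds use at most $2mr+4am\kappa$ probes. Under $\mathcal H_0$, each of the $m^2$ candidate likelihood ratios has mean $1$. The Type-I error is therefore at most $m^2/n^3\le1/n$.

Under $\mathcal H_1$, fix $\sigma$. In each database, the number of kept rows is binomial with mean at most $am$. By Chebyshev's inequality, the test stops after the first round with probability at most $2/(am)$.

Let $N$ be the number of matched pairs among the chosen rows. Call such a pair successful if both rows are kept and $L\ge n^3$ on the next $\kappa$ columns. By (7), the pairs succeed independently, each with probability at least $\gamma/2$. Unless the test stops early, one success makes it output $1$.

The variable $N$ is hypergeometric. Sampling with replacement can only increase the expectation of a convex function of the count [Hoe63, Theorem 4]. So the probability of no success is at most
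$$\mathbb E(1-\gamma/2)^N\le\Big(1-\frac{\gamma m}{2n}\Big)^m\le e^{-\gamma m^2/(2n)}.$$

For the last assertion, take $m=\min\{n,\lfloor q/(4(r+a\kappa))\rfloor\}$. Then $\gamma m^2/n$ is $\Omega(1)$ or $\omega(1)$, respectively. Also $am\ge\gamma m=\Omega(\sqrt{\gamma n})\to\infty$. ∎

### 5.2 Proof of Theorem 4

We need to know that the exponent in (3) is sharp. Such equivalences between hypercontractivity and the expansion of sets are known; see [AG76, YAC24]. We include a proof of the form used here.

**Lemma 5.** *Let $\theta'=\inf_{0<a<1}\frac{\log\Gamma(a)}{2\log a}$. Then $\theta'=\theta$.*

*Proof.* We have $\theta'\in[1/2,1]$, and $\theta\le\theta'$ by (3). For a filter pair with $\mathbb E[fg]>0$, put
$$x=-\log\mathbb Ef,\qquad y=-\log\mathbb Eg,\qquad z=-\log\mathbb E[fg].$$
Multiplying the filter with the larger mean by $e^{-|x-y|}$ makes the means equal. Hence $z+|x-y|\ge2\theta'\max\{x,y\}$. In terms of $\delta=x-y$ and $\zeta=z-\theta'(x+y)$, this reads
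$$\zeta\ge-(1-\theta')|\delta|.\tag{19}$$

Both $\delta$ and $\zeta$ add under tensor products of filter pairs. Given two pairs with $\delta_1>0>\delta_2$, tensor $t$ copies of the first with $\lfloor t\delta_1/|\delta_2|\rfloor$ copies of the second. The resulting $\delta$ stays bounded. Letting $t\to\infty$ in (19) gives $\zeta_1/\delta_1\ge\zeta_2/\delta_2$.

Both signs of $\delta$ occur, so some real $c$ lies between these two families of ratios. Then $\zeta\ge c\delta$ for every pair, where (19) covers $\delta=0$. With $u=\theta'+c$ and $v=\theta'-c$, this says
$$\mathbb E[fg]\le(\mathbb Ef)^u(\mathbb Eg)^v\tag{20}$$
for all filter pairs with positive means. Constant filters show that $u,v\le1$. Since $u+v=2\theta'\ge1$, also $u,v\ge0$.

Now let $f,g\ge0$ be functions of one coordinate, each taking at most $K$ values. Their $t$-fold tensor powers have at most $(t+1)^K$ level sets each. Applying (20) to the indicators of each pair of level sets of positive measure gives
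$$\big(\mathbb E_P[fg]\big)^t\le(t+1)^{2K}\,\|f\|_{1/u}^t\,\|g\|_{1/v}^t.$$
Take $t$-th roots and let $t\to\infty$. This proves (2) for simple functions, and monotone convergence extends it to all $f,g\ge0$. Thus $\theta\ge(u+v)/2=\theta'$. ∎

We now prove the theorem. By (1), $k\asymp\log n$, so part 1 follows from Theorem 1 and (3). By the law of large numbers, (7) holds with $\kappa=\lceil4\log n/I\rceil$. Part 3 then follows from Theorem 2 and the non-adaptive case of Theorem 3.

For part 2, Lemma 5 provides a fixed filter pair with means at most some $a_0<1$ and with $\mathbb E[fg]\ge a_0^{2\theta+\varepsilon}$. Its tensor power of order $\lceil\log\log n/\log(1/a_0)\rceil$ satisfies
$$r=O(\log\log n),\qquad a\le1/\log n,\qquad\gamma=\Omega\big((\log n)^{-2\theta-\varepsilon}\big).$$
For large $n$ we have $r+\kappa\le d$. Theorem 3 applies with $q_1=O(\sqrt n(\log n)^{\theta+\varepsilon/2}\log\log n)$, which proves part 2.

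Finally, $\theta\ge1/2$ by Lemma 5. For the upper bound, let $(u,v)$ satisfy (2). Substitute $f=1+\epsilon f_0$ and $g=1+\epsilon g_0$, with $f_0,g_0$ bounded and centered. Comparing the terms of order $\epsilon^2$ and optimizing over $f_0,g_0$ gives $(1-u)(1-v)\ge\lambda^2uv$, an inequality that is trivial when $uv=0$. With $\vartheta=(u+v)/2$, we have $uv\le\vartheta^2$, so
$$0\le1-2\vartheta+(1-\lambda^2)uv\le(1-\vartheta)^2-\lambda^2\vartheta^2.$$
Hence $\vartheta\le1/(1+\lambda)$. Since $\chi^2>0$, we have $\lambda>0$. ∎

## 6 Conclusions and Outlook

We proved a lower bound on the number of entries read by any test of dependency between unlabeled databases. A two-round test attains it up to a constant in the Gaussian and sparse Bernoulli ranges above, and up to a factor $(\log n)^{o(1)}$ for every fixed distribution with finite $\chi^2$-information. Three questions remain open.

1. Our lower bounds assume $k\le n^{1/30}$, and we have not optimized this exponent. Does (6) remain the threshold for all smaller $\rho$? Theorem 2 does need a polynomial restriction on $k$. For Bernoulli databases with $1/2<\alpha<1$, the two sums of a single column achieve weak detection by the central limit theorem, using $2n=o(k\sqrt n)$ probes.
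2. Our tests need $d=\Omega(k)$. The lower bounds hold for shorter rows too, but we do not claim that they are tight there. How does the threshold change as $d$ decreases to the detection limit?
3. For a general fixed distribution, what is the $(\log n)^{o(1)}$ factor in Theorem 4? Our lower bound charges only a constant for screening a row, which is achievable in the Gaussian case but may not be for finite alphabets.
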